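# Quasinormality and the Finite Length of Constraint Repairs in Arbitrary Order

Claude

*Autonomous unpublished manuscript*

**Abstract** Quasinormality implies a local error bound but is strictly stronger. We identify what the additional strength provides. A repair step is a projected subgradient step on one violated constraint, with relaxation parameter bounded away from 2. For subsmooth Lipschitz constraints and a subsmooth abstract set, we show that quasinormality yields one Lipschitz exact penalty term that decreases along every repair step near the reference point. Repairs in any order therefore have total length at most a constant times the initial distance to the feasible region. For continuously differentiable constraints without an abstract set, the existence of such a function and the corresponding bound on the sum of the step sizes are each equivalent to quasinormality. Their parametric versions characterize perturbed quasinormality. If the constraints are moreover analytic with nonzero active gradients, then a point is quasinormal if and only if every nonlinear Kaczmarz sequence starting near it has finite length. In that case the displacements are summable to every positive power. An example shows that subdifferential regularity cannot replace subsmoothness.

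**Keywords** quasinormality · local error bound · exact penalty · nonlinear Kaczmarz method · finite length

**Mathematics Subject Classification (2020)** 90C30 · 90C31 · 49J52 · 65K05

## 1 Introduction

We study the feasible regions

$$\mathcal C(a)=\{x\in\mathcal X: g_j(x,a)\le 0,\ j\in Q\},\qquad Q=\{1,\dots,q\},\tag{1.1}$$

near a parameter $\bar a$ and a point $x^*\in\mathcal C(\bar a)$. The set $\mathcal X\subset\mathbb R^m$ is closed and the functions $g_j:\mathbb R^m\times\mathbb R^n\to\mathbb R$ are locally Lipschitz. An equation $h=0$ is entered as the pair $h\le0$, $-h\le0$. When there is no parameter we write $g_j(x)$ and $\mathcal C$.

Quasinormality goes back to Hestenes [15] and was developed by Bertsekas and Ozdaglar [8] from the enhanced Fritz John condition. It excludes an abnormal multiplier only when the constraints in its support can be violated simultaneously near $x^*$. For smooth systems it follows from the constant positive linear dependence condition [4], and hence from the Mangasarian-Fromovitz and constant rank conditions.

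Minchenko and Tarakanov [18] proved that quasinormality implies a local error bound when the gradients are locally Lipschitz, and that the converse fails. Ye and Zhang [21] treated regular nonsmooth data and introduced perturbed quasinormality for sensitivity analysis; see also Guo, Ye and Zhang [13]. Quasinormality has also been used to bound the multipliers generated by augmented Lagrangian methods. For that purpose it can be relaxed [3], and for locally Lipschitz gradients the error bound is now known to be the exact condition [2].

These results suggest a question. *Is there a useful stability property for which quasinormality itself is needed?*

We find one by considering the most elementary way of restoring feasibility: select a violated constraint, take a step that reduces it, and repeat. For smooth data and $\mathcal X=\mathbb R^m$, the standard example is the nonlinear Kaczmarz method

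$$x^{k+1}=x^k-\lambda_k\frac{g_{j_k}^+(x^k)}{\|\nabla g_{j_k}(x^k)\|^2}\nabla g_{j_k}(x^k).\tag{1.2}$$

We impose no rule on the indices $j_k$. One repair may undo earlier ones, and the largest violation may be ignored indefinitely. We ask whether the total movement is nevertheless bounded.

The closest earlier results concern projections onto convex sets. Bauschke [6] proved norm convergence in arbitrary order under a regularity condition on every subcollection. Güntürk and Thao [12] proved that relaxed projections onto innately regular subspaces satisfy

$$\sum_k\|x^{k+1}-x^k\|^\gamma<\infty\qquad\forall\gamma>0.\tag{1.3}$$

Bauschke and Tung [7] extended (1.3) to polyhedral cones and showed that it can fail for a line and a convex set in the plane. For nonconvex sets, the local linear convergence results of [10,14,16] use alternating, averaged or quasi-cyclic orders.

Our main construction applies to subsmooth data, a class that includes smooth and convex data. Under quasinormality it gives a Lipschitz function $\Phi$, comparable with the distance to $\mathcal C$, that decreases along every repair step near $x^*$ (Theorem 1). For smooth constraints and $\mathcal X=\mathbb R^m$ it satisfies, almost everywhere near $x^*$,

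$$\langle\nabla\Phi(x),\nabla g_j(x)\rangle\ge1\qquad\text{whenever }g_j(x)>0.\tag{1.4}$$

A theorem of the alternative supplies, at each point separately, a vector with this property. The content of (1.4) is that these vectors can be chosen to form a gradient field.

The construction gives a uniform length bound, also for moving constraints (Theorem 2). It extends (1.3) to nonconvex systems that are quasinormal at $x^*$ and subsmooth around it (Theorem 3).

We then prove two converses for $\mathcal X=\mathbb R^m$. For $C^1$ data, both (1.4) and the uniform bound on the sum of the step sizes characterize quasinormality (Theorem 4). For analytic data with nonzero active gradients, failure of quasinormality produces a sequence (1.2), with $\lambda_k=1$, that converges to $x^*$ and has infinite length (Theorem 5).

Section 2 collects the definitions. The function $\Phi$ is constructed in Section 3 and applied in Section 4. Sections 5 and 6 contain the converses.

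## 2 Preliminaries

We write $\mathbb B(x,\delta)$ for the closed Euclidean ball and $s^+=\max\{s,0\}$. The distance function, the set of nearest points and the limiting normal cone of a set $S$ are denoted by $d_S$, $\Pi_S$ and $\mathcal N_S$. The limiting subdifferential of $g_j(\cdot,a)$ is $\partial_xg_j(\cdot,a)$; see [19] for the calculus. Put

$$U_\delta=(\mathcal X\cap\mathbb B(x^*,\delta))\times\mathbb B(\bar a,\delta).$$

For $J\subset Q$, let $\mathcal C_J(a)$ be the set (1.1) with $J$ in place of $Q$, and let $d_J(x,a)=d_{\mathcal C_J(a)}(x)$. In particular $\mathcal C_\emptyset(a)=\mathcal X$.

**Definition 1 (Quasinormality)** *Perturbed quasinormality holds at $(x^*,\bar a)$ if there are no nonzero $\mu\in\mathbb R^q_+$ and no sequence $(x^k,a^k)\to(x^*,\bar a)$, $x^k\in\mathcal X$, such that*

$$0\in\sum_{j}\mu_j\partial_xg_j(x^*,\bar a)+\mathcal N_{\mathcal X}(x^*),\qquad g_j(x^k,a^k)>0\ \text{ for all $k$ whenever }\mu_j>0.\tag{2.1}$$

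*When there is no parameter, we say that $x^*$ is quasinormal.*

Since $h$ and $-h$ cannot both be positive, this gives the usual condition for equality constraints.

**Remark 1** Ye and Zhang [21] also require the functions with $\mu_j>0$ to be proximally subdifferentiable along the sequence. This is automatic for convex functions and for functions with locally Lipschitz gradients. For $C^1$ data it has to be omitted, both here and in [21, Theorem 5].

To see this, let $\varphi(s)=\sum_{k\ge1}2^{-3k/2}\cos(2^ks)$, and put $g_1=x_2-\varphi(x_1)$ and $g_2=x_1^2-g_1$. The only feasible point is $(0,\varphi(0))$, and the error bound fails along the graph of $\varphi$. Every abnormal multiplier has $\mu_1=\mu_2$.

If both constraints were proximally subdifferentiable at some $x$, then $\varphi$ would differ from an affine function by $O(|s-x_1|^2)$. Take a Schwartz function $\chi$ whose Fourier transform is supported in $(1/2,2)$ and equals 1 at 1. Its moments vanish, so $\int\varphi(x_1+2^{-k}s)\chi(s)\,ds$ would be $O(4^{-k})$. But this integral has modulus $2^{-3k/2}/2$. With the extra requirement, this system would therefore count as quasinormal.

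**Definition 2 (Subsmoothness)** *The data satisfy* (S) *at $(x^*,\bar a)$ if for every $\varepsilon>0$ there is $\delta>0$ such that, for $x,y\in\mathbb B(x^*,\delta)$, $a\in\mathbb B(\bar a,\delta)$ and $j\in Q$,*

$$g_j(y,a)\ge g_j(x,a)+\langle\xi,y-x\rangle-\varepsilon\|y-x\|\qquad\forall\xi\in\partial_xg_j(x,a),\tag{2.2}$$

*and, if also $x,y\in\mathcal X$,*

$$\langle\nu,y-x\rangle\le\varepsilon\|\nu\|\|y-x\|\qquad\forall\nu\in\mathcal N_{\mathcal X}(x).\tag{2.3}$$

This is subsmoothness as studied in [5], taken uniformly in the parameter. Inequality (2.2) holds for functions convex in $x$, for functions with $\nabla_xg_j$ continuous in $(x,a)$, and for finite maxima of such functions. Inequality (2.3) holds for convex sets, prox-regular sets and $C^1$ manifolds.

Throughout, $\sigma\in(0,1]$ is fixed.

**Definition 3 (Repair steps)** *Let $x\in\mathcal X$, $j\in Q$ and $\xi\in\partial_xg_j(x,a)$. A repair step of size $t\ge0$ from $(x,a)$ leads to a point $x^+\in\Pi_{\mathcal X}(x-t\xi)$, where $t=0$ if $g_j(x,a)\le0$, and*

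$$t\|\xi\|^2\le(2-\sigma)g_j^+(x,a).\tag{2.4}$$

*It is a Kaczmarz step if also $t\|\xi\|^2\ge\sigma g_j^+(x,a)$. A repair sequence is a finite or infinite sequence $(x^k,a^k)$ in which $x^{k+1}$ results from $(x^k,a^k)$ by a repair step, of size $t_k$. Kaczmarz sequences are defined likewise.*

Thus (1.2) is a Kaczmarz step when $\lambda_k\in[\sigma,2-\sigma]$.

Dividing all constraints by $L\ge1$ leaves the admissible moves unchanged and multiplies their sizes by $L$. In the proofs we may therefore assume that, near $(x^*,\bar a)$,

$$|g_j(x,a)-g_j(y,b)|\le\|x-y\|+\|a-b\|.\tag{2.5}$$

Then $\|\xi\|\le1$ and $\|x^+-x\|\le2t$.

Quasinormality will enter Sections 3 and 4 only through the following hereditary error bound.

(H) *There are $\kappa\ge1$ and $\delta_0>0$ such that $d_J(x,a)\le\kappa\max_{j\in J}g_j^+(x,a)$ for all nonempty $J\subset Q$ and all $(x,a)\in U_{\delta_0}$.*

The next lemma is the error bound theorem of [13,18,21], applied to subsystems and with a parameter. We include the standard argument.

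**Lemma 1** *Under* (S), *perturbed quasinormality implies* (H).

*Proof* Otherwise there are $J$ and $(y^k,a^k)\to(x^*,\bar a)$, $y^k\in\mathcal X$, with $d_J(y^k,a^k)>k\rho_k$, where

$$\varphi_k=\max_{j\in J}g_j^+(\cdot,a^k),\qquad\rho_k=\varphi_k(y^k).$$

We have $0<\rho_k\to0$. Put $r_k=\min\{k\rho_k,\sqrt{\rho_k}\}$, so that $r_k\to0$ and $\rho_k/r_k\to0$. Ekeland's principle gives $x^k\in\mathcal X\cap\mathbb B(y^k,r_k)$ minimizing $\varphi_k+(\rho_k/r_k)\|\cdot-x^k\|$ over $\mathcal X$. Since $r_k<d_J(y^k,a^k)$, we have $\varphi_k(x^k)>0$.

The sum and maximum rules give $\xi_j^k\in\partial_xg_j(x^k,a^k)$, $\nu^k\in\mathcal N_{\mathcal X}(x^k)$ and a probability vector $\mu^k$, supported on constraints violated at $(x^k,a^k)$, such that

$$\sum_j\mu_j^k\xi_j^k+\nu^k\to0.$$

Pass to a subsequence on which all these vectors converge. By (2.2), the limit of $\xi_j^k$ is a Fréchet subgradient of $g_j(\cdot,\bar a)$ at $x^*$. The limit of $\nu^k$ lies in $\mathcal N_{\mathcal X}(x^*)$. Hence the limit of $\mu^k$ satisfies (2.1) along a tail of the sequence, a contradiction. ■

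## 3 An exact penalty that decreases along every repair step

Assume (S) and (H), and put $\theta=1/(2\kappa)$. By (H), the sets $\mathcal C_J(a)$ are nonempty for $a$ near $\bar a$, and their points nearest to $x$ tend to $x^*$ as $(x,a)\to(x^*,\bar a)$. Applying (2.5) and (H) at these nearest points gives, near $(x^*,\bar a)$,

$$g_i^+(x,a)\le d_J(x,a)\quad(i\in J),\qquad |d_J(x,a)-d_J(y,b)|\le\|x-y\|+\kappa\|a-b\|.\tag{3.1}$$

We begin with the usual Fejér estimate, including the error caused by nonconvexity.

**Lemma 2** *For every $\varepsilon\in(0,\theta]$ there is $\delta>0$ such that each repair step of size $t>0$ on constraint $j$ from $(x,a)\in U_\delta$ satisfies*

$$d_J(x^+,a)\le d_J(x,a)-\frac{\sigma g_j(x,a)}{2d_J(x,a)}\,t+2\varepsilon t\qquad\text{for all }J\ni j.\tag{3.2}$$

*Proof* Let $r=g_j(x,a)>0$, let $z$ be a nearest point of $\mathcal C_J(a)$ to $x$, and put $d=\|x-z\|>0$. For small $\delta$, (2.2) gives

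$$\langle\xi,x-z\rangle\ge r-\varepsilon d.$$

Taking $J=\{j\}$ and using (H), we find $\|\xi\|\ge1/\kappa-\varepsilon\ge\theta$. Hence $t\le2r/\theta^2$, and $x^+$ is uniformly close to $x^*$ when $\delta$ is small.

Return to a general $J\ni j$ and put $y=x-t\xi$. By (2.4),

$$\|y-z\|^2\le d^2-\sigma tr+2\varepsilon td.$$

Concavity of the square root gives $\|y-z\|\le d-\sigma tr/(2d)+\varepsilon t$.

The vector $\nu=y-x^+$ belongs to $\mathcal N_{\mathcal X}(x^+)$, and $\|\nu\|\le t$. By (2.3),

$$\|x^+-z\|^2=\langle y-z,x^+-z\rangle+\langle\nu,z-x^+\rangle\le(\|y-z\|+\varepsilon t)\|x^+-z\|.$$

This proves (3.2). ■

Estimate (3.2) gives a decrease proportional to $t$ only when $d_J$ is comparable with the violation being repaired. To find such a subsystem for every violated constraint, define

$$D_l(x,a)=\min_{J\subset Q,\ |J|\ge l}\theta^{|J|}d_J(x,a),\qquad l=1,\dots,q.\tag{3.3}$$

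Thus $D_l$ measures the cost of satisfying at least $l$ constraints, with a discount for each constraint included. Extrema with a hierarchy of weights also occur, for a different purpose, in Graf's construction for subspace arrangements [11].

Each $D_l$ is $\frac12$-Lipschitz in $x$, and $D_l\le D_q=\theta^qd_Q$. Put $c=\sigma\theta^{2q}/2$.

**Lemma 3** *For every $\varepsilon\in(0,c]$ there is $\delta>0$ with the following property. For each repair step of size $t>0$ on constraint $j$ from $(x,a)\in U_\delta$, there is $p\in Q$ such that $D_p(x,a)\le g_j(x,a)$ and*

$$D_l(x^+,a)-D_l(x,a)\le\begin{cases}t,&l<p,\\-ct,&l=p,\\ \varepsilon t,&l>p.\end{cases}\tag{3.4}$$

*Proof* Take $\delta$ so small that Lemma 2, (H) and (3.1) apply. Suppress $a$ and write $r=g_j(x)$. Choose a minimizing set $J_l$ in (3.3) at $x$ for each $l$, and put $J_0=\emptyset$. Since $J_q=Q$, there is a least $p\ge1$ such that $j\in J_l$ for all $l\ge p$.

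Let $J=J_{p-1}$ and $J'=J\cup\{j\}$. Then $j\notin J$ and $|J'|\ge p$. By (H) and (3.1),

$$d_{J'}(x)\le\kappa\max\{d_J(x),r\}.\tag{3.5}$$

We claim that $d_J(x)\le r$. If $p=1$, then $d_J(x)=0$. If $p>1$, the minimality of $J$ gives

$$d_J(x)\le\theta d_{J'}(x)\le\tfrac12\max\{d_J(x),r\},$$

and the claim follows. Now (3.5) yields

$$D_p(x)\le\theta^{|J'|}\kappa r\le r/2,\qquad\text{hence}\qquad d_{J_p}(x)\le\theta^{-q}r/2.\tag{3.6}$$

For $l\ge p$, use $J_l$ as a competitor at $x^+$. Since $j\in J_l$ and $\theta^q\le\theta^{|J_l|}\le\frac12$, Lemma 2 gives

$$D_l(x^+)\le D_l(x)-\frac{\theta^q\sigma r}{2d_{J_l}(x)}\,t+\varepsilon t.$$

This proves the case $l>p$. For $l=p$, (3.6) bounds the change by $(-2c+\varepsilon)t\le-ct$. The case $l<p$ follows from $\|x^+-x\|\le2t$ and the Lipschitz property of $D_l$. ■

**Theorem 1** *Assume* (S), *and assume perturbed quasinormality or, more generally,* (H). *Then there are $K,\delta>0$ and a nonnegative function $\Phi$, Lipschitz near $(x^*,\bar a)$, such that for all $(x,a)\in U_\delta$:*

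*(i) $d_{\mathcal C(a)}(x)\le\Phi(x,a)\le Kd_{\mathcal C(a)}(x)$;*

*(ii) every repair step of size $t$ from $(x,a)$ satisfies $\Phi(x^+,a)\le\Phi(x,a)-t$.*

*Proof* Put

$$A=4/c,\qquad\varepsilon=1/(qA^q),\qquad\Phi=\sum_{l=1}^qA^lD_l.$$

The function $\Phi$ is Lipschitz by (3.1). Since $A\theta\ge1$, (i) holds with $K=qA^q$.

Assertion (ii) is trivial for $t=0$. For $t>0$, take $p$ from Lemma 3. Then

$$\frac{\Phi(x^+,a)-\Phi(x,a)}t\le\sum_{l<p}A^l-cA^p+\varepsilon\sum_{l>p}A^l\le2A^{p-1}-4A^{p-1}+1\le-1.\tag{3.7}$$

This proves (ii). ■

The constants are explicit but grow rapidly with $q$. We have not tried to optimize them.

**Corollary 1** *Suppose that there is no parameter and that the assumptions of Theorem 1 hold. Let $x^*$ be a local minimizer over $\mathcal C$ of a locally Lipschitz function $f$. For all large $\alpha$, the point $x^*$ is a local minimizer of $f+\alpha\Phi$ over $\mathcal X$, and every repair step of size $t$ near $x^*$ decreases $f+\alpha\Phi$ by at least $t$.*

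*Proof* The first assertion follows from Theorem 1(i) and Clarke's exact penalty principle [9, Proposition 2.4.3]. The second follows from Theorem 1(ii), since $f(x^+)-f(x)=O(t)$. ■

Regularity of the data suffices for the error bound in [21]. It does not suffice for Theorem 1.

**Example 1** Let $w(s)=0$ for $s\le0$, and let

$$w(s)=\min\Big\{1,\inf_{k\ge2}4^k|s-2^{-k}|\Big\}\quad(s>0),\qquad\varphi(s)=\int_0^sw.$$

Then $\varphi$ is $C^1$ away from 0, $\varphi'(2^{-k})=0$ for $k\ge2$, and $0\le s^+-\varphi(s)=O(s^2)$. Its Fréchet and limiting subdifferentials at 0 both equal $[0,1]$. Hence the following Lipschitz functions on $\mathcal X=\mathbb R^3$ are subdifferentially regular everywhere:

$$g_1=x_1-3x_2,\quad g_2=x_2,\quad g_3=3x_2+x_3,\quad g_4=-(x_1+x_2+x_3)+\tfrac9{10}\varphi(x_1-2x_2+x_3).$$

For $0\le\lambda\le\frac9{10}$, put $\ell_\lambda=-(1-\lambda)g_1-(1+2\lambda)g_2-(1-\lambda)g_3$. The set $\partial g_4(0)$ consists of the gradients of these linear functions. Since $\nabla g_1,\nabla g_2,\nabla g_3$ are independent, every nonzero abnormal multiplier at 0 has four positive components. Since $g_4\le\max_\lambda\ell_\lambda$, the four constraints are never violated together. Thus 0 is quasinormal.

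Now multiply the closed polygon

$$(8,-1,8)\to(7,2,8)\to(7,1,8)\to(7,-2,7)\to(8,-1,8)$$

by $s_k=2^{-k}/18$. For $j=1,2,3$, the $j$th edge has direction $-\nabla g_j$, and $g_j\ge s_k$ on it. On the fourth edge $x_1-2x_2+x_3=2^{-k}$. Its direction is therefore $-\nabla g_4=(1,1,1)$, and $g_4\ge(\frac65+o(1))s_k$ on it.

Subdividing the edges gives nonconstant periodic repair sequences in every neighborhood of 0. So no function satisfies Theorem 1(ii).

## 4 Finite length and summability of the steps

**Theorem 2** *Under the assumptions of Theorem 1, there are $K,\delta>0$ such that every repair sequence contained in $U_\delta$ satisfies*

$$\sum_kt_k\le K\Big(d_{\mathcal C(a^0)}(x^0)+\sum_k\|a^{k+1}-a^k\|\Big).\tag{4.1}$$

*The same bound holds for $\sum_k\|x^{k+1}-x^k\|$. If*

$$E:=\|x^0-x^*\|+\|a^0-\bar a\|+\sum_k\|a^{k+1}-a^k\|$$

*is sufficiently small, then the sequence automatically stays in $U_\delta$ and, if infinite, converges.*

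*Proof* Let $L$ be a Lipschitz constant of $\Phi$. Theorem 1 gives

$$t_k\le\Phi(x^k,a^k)-\Phi(x^{k+1},a^{k+1})+L\|a^{k+1}-a^k\|.$$

Summing proves (4.1). The length bound follows from $\|x^{k+1}-x^k\|\le2t_k$, after enlarging $K$.

If the pairs with $k<N$ lie in $U_\delta$, the same summation and (3.1) bound $\sum_{k<N}t_k$ by a constant times $E$, independently of $N$. Hence $(x^N,a^N)\in U_\delta$ when $E$ is small. Induction completes the proof. ■

For Kaczmarz steps, Lemma 3 gives more.

**Theorem 3** *Suppose that there is no parameter, that* (S) *holds at every point of $\mathcal X$ near $x^*$, and that $x^*$ is quasinormal or, more generally, satisfies* (H). *Then every infinite Kaczmarz sequence starting sufficiently near $x^*$ satisfies* (1.3). *Its limit satisfies every constraint that is selected infinitely often.*

*Proof* It suffices to consider $\gamma\in(0,1]$.

Step 1. Consider a Kaczmarz step of size $t>0$ near $x^*$, and take $p$ from Lemma 3. We have $0<D_p(x)\le g_j(x)\le t/\sigma$. By concavity,

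$$D_p(x^+)^\gamma-D_p(x)^\gamma\le-\gamma D_p(x)^{\gamma-1}ct\le-\gamma\sigma c\,t^\gamma.$$

By subadditivity of $s\mapsto s^\gamma$, the change in $D_l^\gamma$ is at most $t^\gamma$ for $l<p$ and at most $\varepsilon^\gamma t^\gamma$ for $l>p$. Choose

$$A=4/(\gamma\sigma c),\qquad\varepsilon^\gamma=1/(qA^q),\qquad\Phi_\gamma=\sum_lA^lD_l^\gamma.$$

The calculation (3.7) gives

$$\Phi_\gamma(x^+)\le\Phi_\gamma(x)-t^\gamma\tag{4.2}$$

on a neighborhood of $x^*$ that may depend on $\gamma$.

Step 2. We remove this dependence. By Theorem 2, a sequence starting near $x^*$ converges to a point $\bar x$ near $x^*$, and $t_k\to0$. Let $Q'$ be the set of indices selected infinitely often. Since $g_{j_k}^+(x^k)\le t_k/\sigma$, we have $\bar x\in\mathcal C_{Q'}$.

The subsystem $Q'$ satisfies (S) and (H) at $\bar x$. For each $\gamma$, Step 1 therefore applies at $\bar x$ to a tail of the sequence. Summing (4.2) along that tail proves (1.3). ■

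**Remark 2** Let $\mathcal X$ be the whole space and let $g_j=d_{S_j}$ for closed convex sets $S_j$ with a common point. Kaczmarz steps are then relaxed projections, and (S) holds with $\varepsilon=0$. If (H) holds globally, the proof of (4.2) needs no neighborhoods and is valid in any Hilbert space. This covers innately regular subspaces and, by Hoffman's bound, polyhedral cones. It thus recovers (1.3) in the settings of [12] and [7].

## 5 Necessity of quasinormality for smooth constraints

**Theorem 4** *Let $\mathcal X=\mathbb R^m$, and suppose that the gradients $\nabla_xg_j$ exist and are continuous near $(x^*,\bar a)$. The following are equivalent.*

*(a) Perturbed quasinormality holds at $(x^*,\bar a)$.*

*(b) There is a Lipschitz function $\Phi$ on a neighborhood of $(x^*,\bar a)$ such that*

$$\langle\nabla_x\Phi(x,a),\nabla_xg_j(x,a)\rangle\ge1$$

*whenever $g_j(x,a)>0$ and $\Phi(\cdot,a)$ is differentiable at $x$.*

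*(c) There are $K,\delta>0$ such that* (4.1) *holds for every finite repair sequence in $U_\delta$.*

*Proof* Condition (S) holds. Thus (a) implies (c) by Theorem 2, and (a) implies (b) by letting $t\downarrow0$ in Theorem 1(ii).

Suppose that (a) fails. Take $\mu$ and $(x^k,a^k)$ as in (2.1), with $\sum_j\mu_j=1$, and let $J$ be the support of $\mu$.

If (b) holds, Rademacher's theorem allows us to move $x^k$ slightly so that $\Phi(\cdot,a^k)$ is differentiable there and the constraints in $J$ remain violated. Then

$$1\le\Big\langle\nabla_x\Phi(x^k,a^k),\sum_j\mu_j\nabla_xg_j(x^k,a^k)\Big\rangle\to0,$$

a contradiction.

Now suppose that (c) holds. We construct a long repair sequence backwards. Choose $r\in(0,\delta]$ so small that the gradients are continuous on $U_r$ and satisfy

$$\|\nabla_xg_j\|\le1,\qquad\Big\|\sum_j\mu_j\nabla_xg_j\Big\|\le\frac1{12K}$$

there. Fix a term $(y,a)$ of the sequence in $U_{r/4}$, and put $\eta=\min_{j\in J}g_j(y,a)>0$. Suppress $a$, and let $\omega$ be a common nondecreasing modulus of continuity of the gradients on $\mathbb B(x^*,r)$. Put $\tau=3Kr$ and $h=\tau/N$, where $N$ is a large integer.

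Starting from $y$, we perform $N$ rounds. At the initial point $u$ of a round, let $v=\sum_{j\in J}w_j\nabla g_j(u)$ be the convex combination of least norm. Then

$$\|v\|\le\frac1{12K},\qquad\langle\nabla g_j(u),v\rangle\ge0\quad(j\in J).$$

For each $j\in J$ in turn, replace the current point $z$ by a solution of

$$z'=z+hw_j\nabla g_j(z').\tag{5.1}$$

Brouwer's theorem gives a solution in $\mathbb B(z,hw_j)$, provided this ball lies in $\mathbb B(x^*,r)$. All these balls lie in $\mathbb B(u,h)$, and the last point $u'$ of the round satisfies $\|u'-u-hv\|\le h\omega(h)$. Consequently

$$\|u'-u\|\le h\Big(\frac1{12K}+\omega(h)\Big),\qquad g_j(u')\ge g_j(u)-2h\omega(h)\quad(j\in J).$$

By induction, all the balls used lie within $r/2+\tau\omega(h)+h$ of $x^*$, and every constructed point satisfies

$$g_j\ge\eta-2\tau\omega(h)-h\qquad(j\in J).$$

For large $N$, the first quantity is less than $r$ and the second is at least $h$. The construction is therefore well defined. Moreover each move from $z'$ to $z$ in (5.1) is a repair step of size $hw_j$.

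Reverse the sequence. Precede it by a step of size zero at parameter $\bar a$, after which the parameter changes to $a$. The step sizes sum to $\tau=3Kr$, whereas the right side of (4.1) is at most $2Kr$. This contradicts (c). ■

## 6 Analytic constraints and sequences of infinite length

The preceding proof uses short steps and contradicts only a uniform estimate. For analytic data we can produce a single sequence of infinite length using full steps. In this section $\mathcal X=\mathbb R^m$ and there is no parameter.

We use the Łojasiewicz gradient inequality [17]: if $\psi$ is analytic on an analytic submanifold through 0 and $\psi(0)=0$, then there are $c_0>0$ and $\alpha\in(0,1)$ such that, near 0,

$$\|\operatorname{grad}\psi(z)\|\ge c_0|\psi(z)|^\alpha.\tag{6.1}$$

Its use to control a discrete descent follows [1]. Topological arguments for the existence of gradient trajectories tending to a prescribed critical point appear in [20].

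**Theorem 5** *Suppose that the $g_j$ are real analytic near $x^*$ and that $\nabla g_j(x^*)\ne0$ for every active constraint. If $x^*$ is not quasinormal, then there is $J\subset Q$ with the following property. Every neighborhood of $x^*$ contains a sequence* (1.2), *with $\lambda_k=1$ and with indices running cyclically through $J$, that converges to $x^*$ and has infinite length.*

*Proof* Take $x^*=0$.

Step 1. We reduce the failure of quasinormality to a property of one analytic function. Among the multipliers in (2.1), choose $\mu$ with minimal support, say $J=\{1,\dots,s\}$, and with $\sum_j\mu_j=1$. These constraints are active. Put $b_j=\nabla g_j(0)$. Since $b_j\ne0$, we have $s\ge2$.

Every linear relation among $b_1,\dots,b_s$ is a multiple of $\mu$. Otherwise, adding a suitable multiple of that relation to $\mu$ would give a nonzero nonnegative multiplier with smaller support. It follows that $b_2-b_1,\dots,b_s-b_1$ form a basis of $W=\operatorname{span}\{b_j:j\in J\}$. Hence, near 0,

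$$M=\{x:g_1(x)=\dots=g_s(x)\}$$

is an analytic manifold with tangent space $W^\perp$ at 0.

Let $\psi=g_1|_M$, and let $\pi$ be the nearest point projection onto $M$, which is analytic near 0. For $z\in M$, the derivative $D\pi(z)$ is the orthogonal projection onto the tangent space. Thus

$$D\pi(z)\nabla g_j(z)=\operatorname{grad}\psi(z)\quad(j\in J),\qquad\|\operatorname{grad}\psi(z)\|=O(\|z\|).\tag{6.2}$$

The function $\ell=\sum_j\mu_jg_j$ equals $\psi$ on $M$, and $\nabla\ell(0)=0$. If $x$ is near 0 and violates all constraints in $J$, then

$$\|x-\pi x\|=O\Big(\max_{j\in J}|g_j(x)-g_1(x)|\Big)=O(\ell(x)).$$

Hence $\psi(\pi x)=(1+O(\|x\|))\ell(x)>0$. By (2.1),

$$\psi\text{ takes positive values arbitrarily near }0.\tag{6.3}$$

Step 2. We show that a sweep through $J$ acts as a gradient step for $\psi$. Let $T_j$ be the map (1.2) for constraint $j$ with $\lambda=1$, and put $T=T_s\circ\dots\circ T_1$. These maps are Lipschitz near 0. Let $P_j$ be the projection onto $\{u:\langle b_j,u\rangle\le0\}$, and put $P=P_s\circ\dots\circ P_1$.

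If $\|Pu\|=\|u\|$, then $u$ belongs to all these half-spaces. Since $\sum_j\mu_jb_j=0$, this forces $u\in W^\perp$. By compactness and homogeneity, $\|Pu\|\le\rho_0\|u\|$ on $W$ for some $\rho_0<1$.

For $z\in M$ and $\|z\|,\|u\|=O(r)$, Taylor's formula gives

$$T_j(z+u)=z+P_ju+O(|\psi(z)|+r\|u\|).$$

Since the $P_j$ are nonexpansive, the same formula holds for $T$ and $P$. The normal spaces of $M$ tend to $W$ as $z\to0$. Hence there are $\rho\in(0,1)$ and $C_0>0$ such that, for $x$ near 0,

$$\|Tx-\pi x\|\le\rho\|x-\pi x\|+C_0|\psi(\pi x)|.\tag{6.4}$$

Fix $R=2C_0/(1-\rho)$ and define

$$\Sigma=\{x:\psi(\pi x)>0,\ \|x-\pi x\|\le R\psi(\pi x)\}.$$

For $x\in\Sigma$ near 0, write $z=\pi x$, $z^+=\pi Tx$, $e=\psi(z)$ and $v=\operatorname{grad}\psi(z)$. The following estimates are uniform as $x\to0$ in $\Sigma$.

All points of the sweep from $x$ lie within $O(e)$ of $z$. The sum $\tau$ of its step sizes is therefore $O(e)$. Conversely, $\ell(x)\ge e/2$, so $g_j(x)\ge e/2$ for some $j\in J$. When this constraint is selected, its value is at least $e/2-O(\tau)$, while its positive part is $O(\tau)$. Hence $e=O(\tau)$. Thus $\tau$ and the length of the sweep are both comparable with $e$.

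Expanding $\pi$ along each step and using (6.2), we obtain

$$z^+=z-\tau v+O(e^2).$$

By (6.1), $e=o(\|v\|)$. Consequently

$$\|z^+-z\|\le2\tau\|v\|,\qquad\psi(z^+)=e-(1+o(1))\tau\|v\|^2.\tag{6.5}$$

In particular $\psi(z^+)\ge(1+\rho)e/2$ near 0. By (6.4),

$$\|Tx-z^+\|\le\|Tx-z\|\le(\rho R+C_0)e=\tfrac12R(1+\rho)e\le R\psi(z^+).$$

Thus $Tx\in\Sigma$.

Combining (6.1), (6.2), (6.5) and the concavity of $e\mapsto e^{1-\alpha}$, we find $r_1,c_1,C_1>0$ such that every $x\in\Sigma\cap\mathbb B(0,r_1)$ satisfies $Tx\in\Sigma$ and

$$\psi(z)-\psi(z^+)\ge c_1\psi(z)^{1+2\alpha},\tag{6.6}$$

$$\|z^+-z\|\le C_1\big(\psi(z)^{1-\alpha}-\psi(z^+)^{1-\alpha}\big),\tag{6.7}$$

$$\|z^+-z\|\le C_1\psi(z)\|z\|.\tag{6.8}$$

Step 3. We find an orbit in $\Sigma$ that tends to 0. Use the orthogonal projection onto $W^\perp$ as a chart of $M$. Let $r\le r_1/2$ be so small that this chart covers $M\cap\mathbb B(0,2r)$ and reduces the norm of its points by a factor of at most 2. Choose $\eta>0$ with

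$$C_1\eta^{1-\alpha}\le r/2,\qquad R\eta\le r/2,\qquad C_1\eta\le1/4.$$

Put $\Omega=\{z\in M:\|z\|<r,\ \psi(z)<\eta\}$, and define $F_k(z)=\pi T^kz$ on $\operatorname{cl}\Omega$.

If $\psi(z)\le0$, then $F_k(z)=z$ for all $k$. If $\psi(z)>0$, then $z\in\Sigma$, and induction with (6.7) shows that its orbit stays in $\Sigma\cap\mathbb B(0,2r)$. By (6.6), $\psi(F_k(z))$ decreases to 0 uniformly over these $z$. By (6.7), the continuous maps $F_k$ therefore converge uniformly on $\operatorname{cl}\Omega$ to a continuous map $F$, and $\psi\circ F\le0$.

Suppose that $F(z)\ne0$ whenever $\psi(z)>0$. In the chart, join $F_k$ to $F_{k+1}$ by straight segments. By uniform convergence, this gives a homotopy from the identity $F_0$ to $F$.

This homotopy does not take the value 0 on the boundary of $\Omega$ in $M$. Indeed, boundary points with $\psi\le0$ are nonzero and fixed. At the other boundary points, $F_k(z)\ne0$ because $\psi(F_k(z))>0$, and (6.8) gives

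$$\|F_{k+1}(z)-F_k(z)\|\le\tfrac14\|F_k(z)\|.$$

So the segments in the chart avoid 0, and the endpoint $F(z)$ is nonzero by supposition.

The Brouwer degree of $F$ on $\Omega$ at 0 is therefore 1. Hence $F(\Omega)$ contains a neighborhood of 0 in $M$. Since $\psi\circ F\le0$, this contradicts (6.3).

Step 4. We have obtained $z$ with $\psi(z)>0$ and $z^k:=F_k(z)\to0$. By (6.8),

$$\|z^{k+1}\|\ge\big(1-C_1\psi(z^k)\big)\|z^k\|.$$

Each factor is at least $3/4$ and $z^0\ne0$, so $\sum_k\psi(z^k)=\infty$. The length of the $k$th sweep is comparable with $\psi(z^k)$. Thus the sequence has infinite length.

Every point of the $k$th sweep lies within $O(\psi(z^k))$ of $z^k$. Hence the whole sequence converges to 0 and stays within $O(r)$ of it. Since $r$ can be arbitrarily small, the theorem follows. ■

Theorems 3 and 5 give a characterization that involves no constants.

**Corollary 2** *Let $\mathcal X=\mathbb R^m$, and suppose that the constraints are real analytic near $x^*$ and that the active constraints have nonzero gradients at $x^*$. The following are equivalent.*

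*(a) The point $x^*$ is quasinormal.*

*(b) Every sequence* (1.2) *with $\lambda_k=1$ that starts sufficiently near $x^*$ has finite length.*

*(c) Every sequence* (1.2) *with $\lambda_k\in[\sigma,2-\sigma]$ that starts sufficiently near $x^*$ satisfies* (1.3).

The assumption on the gradients cannot be dropped. For $g(x)=x^2$ on $\mathbb R$, the origin is not quasinormal, but each full step halves $x$.

Finally, an error bound for the whole system cannot replace quasinormality.

**Example 2** On $\mathbb R^2$, let $g_1=x_2$, $g_2=x_1^3-x_2$ and $g_3=x_1$. Replace $x_1$ by $y_1=\min\{x_1,0\}$, and then project $x_2$ onto $[y_1^3,0]$. This gives

$$d_{\mathcal C}(x)\le g_1^+(x)+g_2^+(x)+g_3^+(x)\qquad\forall x\in\mathbb R^2.$$

However, $\mu=(1,1,0)$ and $x^k=(1/k,1/(2k^3))$ satisfy (2.1) at 0. By Theorem 5, every neighborhood of 0 contains a Kaczmarz sequence of infinite length.
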